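# Randomized Polynomial-Time Approximation of Lyapunov Exponents and Small-Gain Thresholds for Continuous-Time Markov Switching Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study networks driven by $N$ independent continuous-time Markov chains with constant, positive switching rates. Such networks have exponentially many joint modes. For a linear flow whose matrix depends on the local modes through pairwise terms, we prove that the top Lyapunov exponent can be approximated by a randomized polynomial-time algorithm. The running time is polynomial in the size of the network, in the ratio of its fastest to its slowest rate, and in the inverse accuracy relative to the fastest rate. Nothing is assumed about the topology, the signs of the entries, invariant subspaces, or gaps between exponents. The corresponding discrete-time problem is known to admit no approximation algorithm. Our result rests on a large-deviation bound whose constants are polynomial and uniform in the matrices. We then consider nonlinear stochastic hybrid subsystems whose pseudo-barrier functions have linear, mode-dependent gains. A negative exponent of the gain system yields a barrier function for the network, and a positive one shows that the gains imply no infinite-horizon safety guarantee. Finally, we prove that mean and mean-square stability, which underlie sum-type and quadratic barrier functions, are NP-hard to test for the same class of networks, even with an inverse-polynomial margin.

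## 1. Introduction

**Motivations and State of the Art.** Barrier functions bound the probability that a stochastic system reaches an unsafe set [PJP07]. Converse theorems are now available for single stochastic differential equations [Xue26, KMMS26], but large networks call for certificates assembled from subsystems. Nejati, Soudjani and Zamani [NSZ20] gave such a construction for continuous-time stochastic hybrid systems with Markovian switching. Their network has $\prod_i m_i$ joint modes. They avoid enumerating these by replacing each gain with its worst value and imposing a sum-type small-gain condition. This condition is only sufficient, which raises two questions: where is the true threshold, and can it be computed for a large network?

Two obstacles stand in the way. The exact tests for mean and mean-square stability have one block for each joint mode [CFT13, BCD14]. Moreover, safety in probability is governed by the almost-sure growth rate, that is, the top Lyapunov exponent, and this is usually regarded as the harder quantity. For products of two integer matrices, no algorithm can approximate it [TB97].

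**Contributions.** We show that for continuous-time switching networks the order of difficulty is reversed. Throughout, switching rates do not depend on the continuous state.

1. For $\dot x=A(\mathbf p(t))x$, one trajectory of polynomial length determines the Lyapunov exponent to a prescribed accuracy (Theorem 4.2). The bound depends only on the dimension, a mixing time of the chain, and a constant comparing the maximum of $A(p)$ with its mean square. It holds for all real matrices with these parameters, including reducible and nearly reducible families.
2. For independent chains with positive rates and pairwise mode dependence, these parameters are polynomial. This gives a randomized polynomial-time approximation algorithm on every topology (Theorem 6.1).
3. For nonlinear subsystems with Brownian and Poisson noise and linear gains, the sign of the exponent of the gain system is the small-gain threshold, apart from the critical value zero (Theorem 5.1).
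4. Mean and mean-square stability are NP-hard to test with an inverse-polynomial margin, even when all switching rates equal one and $\|A(p)\|\le4$ (Theorem 6.3).

The main idea is that a flow depends analytically on its holding times, and these are random. Consequently, the cancellations that make discrete-time products intractable cannot persist. All proofs are in the Appendix.

**Related Work.** The closest result is due to Bolzern, Colaneri and De Nicolao [BCD06]. They showed that an almost surely exponentially stable system contracts on average over some finite number of switches, and they tested this by simulation. They gave no a priori bound on that number, so a failed test is inconclusive. Theorem 4.2 supplies a polynomial horizon. For networks with independent switching, Ogura and Preciado [OP16] obtained scalable sufficient conditions for almost-sure stability.

Convergent methods for Lyapunov exponents are known for positive or nonnegative matrices [Pol10, PJ13]. Classical large-deviation bounds assume irreducibility and a gap, with constants that depend on the matrices [LeP82, DK16]. Continuity without irreducibility is proved qualitatively for compactly supported i.i.d. products of invertible matrices in [AEV23]. To our knowledge, no polynomial bound was known for general continuous-time jump linear systems, even with two modes.

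We borrow several ideas. Lemma 9.2 is an inequality of Turán–Nazarov type [Naz94], and related potential-theoretic estimates are standard for analytic cocycles [GS01]. Regeneration by splitting is from [AN78]. Rescaling an extremal norm is in the spirit of the joint spectral radius and pressure inequalities of [Boc03, Mor16]. Lyapunov functions with a small degree of homogeneity go back to Khasminskii [Kha12].

## 2. Continuous-Time Stochastic Hybrid Networks

### 2.1. Notation

We write $\|\cdot\|$ for the Euclidean norm and its operator norm, $\|\cdot\|_F$ for the Frobenius norm, $|\cdot|_1$ for the $\ell^1$ norm, and $\mathbf 1$ for the all-ones vector. Vector inequalities are componentwise. A matrix is *Metzler* if its off-diagonal entries are nonnegative. The symbols $C_0,C_1,C_2$ denote absolute constants.

### 2.2. Preliminaries

Let $\mathbf p(t)$ be an irreducible Markov chain on a finite set $P$, with generator $Q$ and stationary law $\pi$. A subscript on $\mathbb E$ or $\mathbb P$ indicates the initial mode or law. Given real $n\times n$ matrices $A(p)$, let $\Phi(t,s)$ be the transition matrix of

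$$\dot x=A(\mathbf p(t))\,x, \tag{2.1}$$

and put $\Phi_t=\Phi(t,0)$. By the subadditive ergodic theorem [Kin73], almost surely and for every initial mode,

$$\lim_{t\to\infty}\frac1t\log\|\Phi_t\|=\chi:=\inf_{t>0}\frac1t\,\mathbb E_\pi\log\|\Phi_t\|. \tag{2.2}$$

The number $\chi$ is the *Lyapunov exponent*. For $\theta>0$, the *moment exponent* is

$$\chi_\theta=\lim_{t\to\infty}\frac1{\theta t}\log\max_p\mathbb E_p\|\Phi_t\|^\theta .$$

Jensen's inequality gives $\chi\le\chi_1\le\chi_2$. Mean and mean-square stability are the conditions $\chi_1<0$ and $\chi_2<0$.

We use two standard inequalities. If a martingale $(X_j)$ has increments bounded by $H$, then $\mathbb Ee^{s(X_t-X_0)}\le e^{s^2H^2t/2}$ for all real $s$ (Azuma–Hoeffding). If $X$ is a nonnegative right-continuous supermartingale, then $\mathbb P\{\sup_tX_t\ge a\}\le\mathbb EX_0/a$ (Ville).

### 2.3. Networks with Markovian Switching

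**Assumption 1.** The mode $\mathbf p=(\mathbf p_1,\dots,\mathbf p_N)$ consists of independent Markov chains. Each has between $2$ and $m$ states, and all its transition rates between distinct states lie in $[\underline q,\bar q]$, where $\underline q>0$. Moreover,

$$A(p)=\sum_{k\le l}A_{kl}(p_k,p_l),\qquad\|A(p)\|\le K .$$

We put $\omega=K+Nm\bar q$.

**Definition 2.1.** A *stochastic hybrid network* consists of closed-loop subsystems

$$\mathsf d\xi_i=f_{i,\mathbf p(t)}(\xi_i,w_i)\,\mathsf dt+\sigma_{i,\mathbf p(t)}(\xi_i)\,\mathsf d\mathbb W_i+\rho_{i,\mathbf p(t)}(\xi_i)\,\mathsf d\mathsf N_i,\qquad i=1,\dots,n .$$

The internal input $w_i$ is a function of the other subsystems' states. The Brownian motions $\mathbb W_i$ and Poisson processes $\mathsf N_i$ are independent of each other and of $\mathbf p$. Local controllers are absorbed into $f_{i,p}$, and a global strong solution is assumed to exist.

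In [NSZ20] there is one chain per subsystem, so $n=N$. Here chains may also be attached to links.

## 3. Pseudo-Barrier Functions and Gain Systems

Let $\mathcal L_p$ be the generator of the continuous state when the mode is frozen at $p$. Let $X_{0_i}$ and $X_{u_i}$ be the initial and unsafe sets of subsystem $i$.

**Definition 3.1.** Nonnegative $C^2$ functions $\mathcal B_i$ are *pseudo-barrier functions with gains* $A(p)=(a_{ij}(p))$ if each $A(p)$ is Metzler and there are $\gamma_i,\psi_i\ge0$ and $\lambda>0$ such that

$$\mathcal B_i\le\gamma_i\ \text{ on }X_{0_i},\qquad \mathcal B_i\ge\lambda\ \text{ on }X_{u_i},$$

$$\mathcal L_p\mathcal B_i(x)\le\sum_ja_{ij}(p)\,\mathcal B_j(x_j)+\psi_i\qquad\text{for all }x,p. \tag{3.1}$$

We then call (2.1) the *gain system*, and write $b(x)=[\mathcal B_1(x_1);\dots;\mathcal B_n(x_n)]$.

**Remark 3.2.** For such data, the small-gain condition of [NSZ20] asks for $\mu>0$ with $\mu^T\hat A<0$, where $\hat A$ is the entrywise maximum of the $A(p)$. This implies $\chi_1<0$, and hence $\chi<0$. The framework of [NSZ20] also allows nonlinear gains, mode-dependent $\mathcal B_i$ and state-dependent switching rates, which we do not treat.

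> **Problem 3.3.** Determine which gains imply a safety guarantee for the network, and test this property, up to a prescribed margin, in polynomial time.

## 4. Uniform Convergence to the Lyapunov Exponent

The main theorem needs neither independent chains nor Metzler matrices. We state it under the following assumption.

**Assumption 2.** The chain $\mathbf p$ is irreducible, and there are $\tau\in\mathbb N$ and $\kappa\ge1$ such that:

- (i) $\|A(p)\|\le1$ and $|Q(p,p)|\le1$ for all $p$;
- (ii) $(I+Q)^\tau(p,p')\ge\pi(p')/2$ for all $p,p'$;
- (iii) $\max_p\ell(A(p))^2\le\kappa\sum_p\pi(p)\,\ell(A(p))^2$ for every linear functional $\ell$ on matrices.

Condition (i) is a choice of time unit, and (ii) defines a mixing time. Condition (iii) always holds with $\kappa=1/\min_p\pi(p)$. That value is exponentially large in a network, but the next lemma gives a polynomial one.

**Lemma 4.1.** Let Assumption 1 hold, and measure time in units of $1/\omega$. Then Assumption 2 holds with

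$$\tau=\lceil(\omega/\underline q)\log(2N)\rceil,\qquad\kappa=(\omega/\underline q)^2 .$$

**Theorem 4.2.** There is an absolute constant $C_0\ge1$ with the following property. Let Assumption 2 hold, let $0<\varepsilon\le1$, and put

$$H=C_0\,\tau\kappa^3n^4,\qquad\theta=\frac{\varepsilon}{H^2},\qquad\Theta=\frac{10\,n^2H^2}{\varepsilon^2}. \tag{4.1}$$

Then, for every initial mode $p$ and every $t\ge0$,

$$\mathbb E_p\|\Phi_t\|^\theta\le\exp\big\{\theta\big((\chi+2\varepsilon)t+\Theta\big)\big\}. \tag{4.2}$$

For every integer $t\ge\Theta/\varepsilon$,

$$\mathbb P_p\Big\{\Big|\frac1t\log\|\Phi_t\|-\chi\Big|>4\varepsilon\Big\}\le2\exp\Big(-\frac{\varepsilon^2t}{H^2}\Big). \tag{4.3}$$

The key step is that no short piece of the switching signal can substantially change the expected future growth. For $x\neq0$, define

$$h^0_t(x,p)=\mathbb E_p\log\|\Phi_tx\|,\qquad h^\theta_t(x,p)=\frac1\theta\log\mathbb E_p\|\Phi_tx\|^\theta\quad(\theta>0).$$

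Call $Z$ a *flow of length at most $s$* if it is a finite product of matrices $e^{v_iA(p^i)}$ with real $v_i$ and $\sum_i|v_i|\le s$.

**Proposition 4.3.** Let Assumption 2 hold. For all $0\le\theta\le1/H$, $t\ge0$, $x\ne0$, all modes $p,p'$, and every flow $Z$ of length at most one,

$$h_t^\theta(Zx,p')\le h_t^\theta(x,p)+H-1 .$$

Uniformity in the matrices also gives an explicit modulus of continuity in every dimension.

**Corollary 4.4.** Under Assumption 2, for all $t>0$,

$$0\le\frac1t\mathbb E_\pi\log\|\Phi_t\|-\chi\le12\Big(\frac{n^2H^2}{t}\Big)^{1/3}.$$

Suppose a second family $A'$, with exponent $\chi'$, satisfies Assumption 2 with the same chain and constants. If $\max_p\|A(p)-A'(p)\|\le\eta$ with $0<\eta<1$, then

$$|\chi-\chi'|\le19\Big(\frac{n^2H^2}{\log(1/\eta)}\Big)^{1/3}.$$

**Remark 4.5.** We have not optimized the polynomials, and their degrees are high. The horizon in (4.3) grows as $\varepsilon^{-3}$. By the central limit theorem, order $\varepsilon^{-2}$ is necessary already for scalar systems.

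## 5. Compositional Construction of Barrier Functions

We now identify the threshold in Problem 3.3.

**Theorem 5.1.** Let the Metzler gains $A(p)$ satisfy Assumption 2.

(a) Suppose $\chi\le-3\varepsilon<0$. Take $\theta,\Theta$ from (4.1), and define, for $y\ge0$,

$$V(y,p)=\theta\int_0^\infty\mathbb E_p\big(\mathbf 1^T\Phi_sy\big)^\theta\,\mathsf ds,\qquad C_*=\varepsilon^{-1}\big(\sqrt n\,e^\Theta\big)^\theta .$$

Consider any network having pseudo-barrier functions with these gains, started in $\prod_iX_{0_i}$ and in any mode. Then

$$\mathbb P\{\xi_i(t)\in X_{u_i}\text{ for some }i\text{ and some }t\le\mathcal T\}\le C_*\,\frac{|\gamma|_1^\theta+(\mathcal T+1)(2|\psi|_1)^\theta}{\lambda^\theta}. \tag{5.1}$$

If $\psi=0$, then $\mathcal B(x,p)=V(b(x),p)$ is a supermartingale along trajectories, and the bound $C_*(|\gamma|_1/\lambda)^\theta$ holds on the infinite horizon.

(b) Suppose $\chi>0$. For any positive $\gamma_i$ and $\lambda$, some network has pseudo-barrier functions with these gains and levels and with $\psi=0$, and reaches an unsafe set with probability one.

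**Remark 5.2.** The event in (5.1) is that *some* subsystem becomes unsafe. The barrier function is concave in the local functions, and the local controllers are unchanged. For a linear network (2.1) with arbitrary signs, no gains are needed. If $\chi\le-3\varepsilon$, then $\theta\int_0^\infty\mathbb E_p\|\Phi_sx\|^\theta\mathsf ds$ is a supermartingale by the Markov property, and it lies between $\|x\|^\theta$ and $C_*\|x\|^\theta$ by (4.2).

## 6. Computation of Small-Gain Thresholds

### 6.1. The Almost-Sure Threshold

**Theorem 6.1.** There is a randomized algorithm with the following specification. Its input consists of rational data satisfying Assumption 1, with matrices of arbitrary sign, and rational $\varepsilon,\delta\in(0,1)$. With probability at least $1-\delta$, it returns $\hat\chi$ with $|\hat\chi-\chi|\le\varepsilon$. The number of bit operations is polynomial in the input length, $\omega/\underline q$, $\omega/\varepsilon$ and $\log(1/\delta)$.

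The sign of $\hat\chi$ therefore selects the correct case of Theorem 5.1, with probability at least $1-\delta$, whenever $|\chi|>\varepsilon$. This solves Problem 3.3 under Assumption 1, apart from the critical value $\chi=0$.

**Remark 6.2.** Poisson resets are allowed in the subsystems of Theorem 5.1, but they cannot be added to (2.1) in Theorem 6.1. Let unit-rate Poisson processes trigger $x\mapsto2M_1x$ and $x\mapsto2M_2x$, with integer matrices $M_1,M_2$ and no drift. The exponent is $-\infty$ if some product of $M_1,M_2$ vanishes, and at least $2\log2$ otherwise. Which case holds is undecidable [BT97]. This is the argument of [TB97].

### 6.2. Sum-Type and Quadratic Barrier Functions

A Metzler system (2.1) has a strictly decaying function $\sum_i\mu_i(p)x_i$, with positive weights depending on the joint mode, exactly when $\chi_1<0$ [BCD14]. A general system has a strictly decaying, positive definite, mode-dependent quadratic function exactly when $\chi_2<0$ [CFT13]. Both properties are hard to test.

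**Theorem 6.3.** Given a graph, one can construct in polynomial time a system satisfying Assumption 1 and a margin $\delta>0$, with $1/\delta$ polynomially bounded, such that

$$\chi_2\ge\chi_1\ge\delta\ \text{ if the graph is 3-colorable},\qquad\chi_1\le\chi_2\le-\delta\ \text{ otherwise}.$$

Each chain has three states, and all switching rates equal one. In addition, one may require either of the following:

- (a) every $A(p)$ is Metzler and $K$ is polynomially bounded;
- (b) $K\le4$.

Hence Theorem 6.1 has no analogue for $\chi_1$ or $\chi_2$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

## 7. Case Study

We compare the thresholds on a fully interconnected Kuramoto network whose gain system can be solved by hand. Let $p_i\in\{0,1\}$ switch on at rate $q_{\rm on}$ and off at rate $q_{\rm off}$. For real-valued phases and a coupling strength $g>0$, consider

$$\mathsf d\vartheta_i=\Big(\Omega_i+\frac{g\,\mathbf p_i}{N}\sum_j\sin(\vartheta_j-\vartheta_i)+\nu_i\Big)\mathsf dt+\sigma\,\mathsf d\mathbb W_i+\rho\,\mathsf d\mathsf N_i ,$$

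with unit-rate Poisson processes and local controllers $\nu_i=-(1+gp_i)\vartheta_i$.

Take $\mathcal B_i=(\vartheta_i^2+\eta^2)^{1/2}$ with $\eta>0$. Then $|\mathcal B_i'|\le1$, $\mathcal B_i''\le1/\eta$, $\vartheta_i\mathcal B_i'\ge\mathcal B_i-\eta$, and $|\sin(\vartheta_j-\vartheta_i)|\le\mathcal B_i+\mathcal B_j$. Thus (3.1) holds with

$$A(p)=-I+\frac gN\,p\,\mathbf 1^T,\qquad\psi_i=|\Omega_i|+(1+g)\eta+\frac{\sigma^2}{2\eta}+|\rho| .$$

Every column of $A(p)$ sums to $g|p|_1/N-1$. The ergodic theorem gives the first relation below, and the event that all chains stay on gives the second:

$$\chi=\frac{g\,q_{\rm on}}{q_{\rm on}+q_{\rm off}}-1,\qquad\chi_1\ge g-1-Nq_{\rm off}.$$

The worst-case condition requires $g<1$. For $N=100$, $g=10$, $q_{\rm on}=0.002$ and $q_{\rm off}=0.038$, we get $\chi_1\ge5.2$. So these gains admit no decaying weighted sum, even with weights depending on all $2^{100}$ joint modes. Nevertheless $\chi=-1/2$, and Theorem 5.1(a) applies after rescaling time. The constants in (5.1) are conservative, and the example is meant only to compare thresholds.

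## 8. Conclusion

We proved a uniform polynomial large-deviation bound for continuous-time Markov jump linear flows. For independent switching with pairwise mode dependence, it makes the almost-sure stability threshold, and with it the small-gain threshold, approximable in randomized polynomial time. The mean and mean-square thresholds of the same networks are NP-hard. State-dependent switching rates, multiplicative Brownian noise in (2.1), and the optimal polynomial degrees remain open.

## 9. Appendix

***Proof.* (Lemma 4.1)** Let $Q_l$ and $\pi_l$ be the generator and stationary law of chain $l$ in the original time unit. Let $\Pi_l$ be the kernel that resamples coordinate $l$ from $\pi_l$. Then $\tilde Q_l=Q_l-\underline q(\Pi_l-I)$ is a generator that preserves $\pi_l$, with exit rates at most $(m-1)\bar q$.

Hence $I+Q/\omega$ is a mixture of the kernels $\Pi_l$, each with weight $\underline q/\omega$, the kernels $I+\tilde Q_l/((m-1)\bar q)$, and the identity. The weights do not depend on the state. In $\tau$ steps, every $\Pi_l$ is selected at least once with probability at least $1-Ne^{-\tau\underline q/\omega}\ge1/2$. Given any such selection sequence, the final state has law $\pi$. This proves (ii), and (i) is immediate.

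The balance equations give $\pi_l(a)(m-1)\bar q\ge\underline q(1-\pi_l(a))$, so $\pi_l(a)\ge\underline q/(m\bar q)$. Choose orthonormal bases of the spaces $L^2(\pi_l)$ that contain the constant function. The function $\ell\circ A$ lies in the span of the products $\phi$ of basis elements with at most two nonconstant factors. These satisfy

$$\sum_\phi\phi(p)^2\le\Big(1+\sum_l\big(\pi_l(p_l)^{-1}-1\big)\Big)^2\le(\omega/\underline q)^2 .$$

The Cauchy–Schwarz inequality gives (iii). ∎

Proposition 4.3 needs two lemmas.

**Lemma 9.1.** Let $B$ be a $d\times d$ matrix with spectrum in the closed unit disc. Let $\ell$ be a linear functional on matrices, and put $a=\max_{0\le j<d}|\ell(B^j)|$. Then $|\ell(B^j)|\le3^ja$ for all $j\ge0$.

*Proof.* Let $z_1,\dots,z_d$ be the eigenvalues. Newton interpolation and the Cayley–Hamilton theorem give

$$B^j=\sum_{i=0}^{\min(j,d-1)}c_{ji}\prod_{r=1}^{i}(B-z_rI).$$

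Here $c_{ji}$ is the sum of the $\binom ji$ monomials of degree $j-i$ in $z_1,\dots,z_{i+1}$. Expanding the $i$-th product bounds the value of $|\ell|$ on it by $2^ia$. Thus $|\ell(B^j)|\le\sum_i\binom ji2^ia=3^ja$. ∎

**Lemma 9.2.** Let $A$ be an $n\times n$ matrix with $\|A\|\le1$, let $\ell$ be a linear functional, and let $u$ be exponential with mean one. Then

$$\mathbb E\log|\ell(e^{uA})|\ge\log\max\{|\ell(I)|,|\ell(A)|\}-C_1n^2 .$$

*Proof.* The maximum on the right is at most $a=\max_{j<n}|\ell(A^j)|$, also when $n=1$. We may assume $a=1$. By Lemma 9.1, the entire function $f(z)=\ell(e^{zA})$ satisfies $|f(z)|\le e^{3|z|}$. Some derivative of order less than $n$ has modulus one at zero, so Cauchy's estimate gives a point $z_0$ with $|z_0|=1$ and $|f(z_0)|\ge1/n!$.

Fix an integer $R\ge1$. On the disc $|z-z_0|\le4R$, the function $w=15R-\log|f|$ is nonnegative. By the Poisson–Jensen formula, $w=w_0+\sum_\alpha g_\alpha$. Here $w_0\ge0$ is harmonic, $\alpha$ runs over the zeros of $f$ in the open disc, and $g_\alpha$ is the Green function with pole $\alpha$. The segment $[0,R]$ lies in $|z-z_0|\le2R$. We estimate each term on this segment.

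- Harnack's inequality gives $w_0\le3w_0(z_0)$.
- If $|\alpha-z_0|\ge3R$, it gives $g_\alpha\le5g_\alpha(z_0)$.
- If $|\alpha-z_0|<3R$, then $g_\alpha(z_0)\ge\log(4/3)$, while $\int_0^Rg_\alpha\le\int_0^R\log(8R/|s-\alpha|)\,\mathsf ds\le4R$.

Summing, $\int_0^Rw\le14R\,w(z_0)\le14R(15R+\log n!)$. We use this on $[R-1,R]$, where $-\log|f|\le w$, and obtain

$$\mathbb E[-\log|f(u)|]\le\sum_{R\ge1}e^{1-R}\,14R\,(15R+\log n!)\le C_1n^2 .\qquad∎$$

***Proof.* (Proposition 4.3)** For a matrix $G$ and a vector $x$, let

$$a_j=\mathbb E\|GA(\zeta_j)\cdots A(\zeta_1)x\|^2,\qquad[G,x]=\max_{0\le j<n^2}\sqrt{a_j},$$

where the $\zeta_i$ are independent with law $\pi$. We show that inserting any short flow between $G$ and $x$ gives at most about $[G,x]$, and that inserting a random flow gives at least about $[G,x]$.

*Step 1: Arbitrary flows.* We have $a_j=\mathsf{Tr}(G\,\mathcal N^j(xx^T)\,G^T)$, where $\mathcal N(X)=\sum_p\pi(p)A(p)XA(p)^T$. The map $\mathcal N$ is a contraction on a space of dimension $n^2$. By Lemma 9.1, $a_j\le3^j[G,x]^2$ for all $j$.

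The quantity $\|GA(p^j)\cdots A(p^1)x\|^2$ is a sum of squares of linear functionals in each factor separately. Applying Assumption 2(iii) to one factor at a time bounds it by $\kappa^ja_j\le(2\kappa)^{2j}[G,x]^2$. Expanding the exponentials in power series, we conclude that every flow $Z$ of length at most $s$ satisfies

$$\|GZx\|\le e^{2\kappa s}\,[G,x]. \tag{9.1}$$

*Step 2: A regeneration time.* Realize $\mathbf p$ by a discrete chain $(p^{(i)})_{i\ge0}$ with kernel $I+Q$, together with independent exponential holding times $u_0,u_1,\dots$ of mean one.

By Assumption 2(ii), the discrete chain can be generated in blocks of $\tau$ steps as follows. Toss a fair coin. On heads, draw the endpoint of the block afresh from $\pi$, and call this a *regeneration*. On tails, draw it from the residual kernel $2(I+Q)^\tau-\mathbf 1\pi^T$. Then fill in the block from its conditional law given both endpoints. The modes at regenerations are i.i.d. with law $\pi$ and are independent of the coins.

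Group these modes into consecutive batches of size $M=\lceil8\kappa^2\rceil$. Call a batch *rich* if

$$\frac1M\sum_{\zeta\in\text{batch}}\ell(A(\zeta))^2\ge\frac12\sum_p\pi(p)\,\ell(A(p))^2\qquad\text{for all }\ell. \tag{9.2}$$

Let $v(p)$ list the values at $p$ of an $L^2(\pi)$-orthonormal basis of the space of functions $\ell\circ A$. Assumption 2(iii) says that $\|v(p)\|^2\le\kappa$. Hence

$$\mathbb E\Big\|\frac1M\sum_\zeta v(\zeta)v(\zeta)^T-I\Big\|_F^2\le\frac{\kappa^2}{M}\le\frac18 .$$

By Markov's inequality, each batch is rich with probability at least $1/2$, independently of the others.

Let $k$ be the step of the first regeneration after $n^2$ rich batches have been completed, and put $S=u_0+\dots+u_{k-1}$. Since $p^{(k)}$ is a fresh draw, the process $(\mathbf p(S+s))_{s\ge0}$ is stationary and independent of $(k,S)$.

For $0\le s\le1/4$, we have $\mathbb Ee^{su_0}\le e^{2s}$. In the same range, $\mathbb Ee^{sY}\le e^{3s}$ for a geometric variable $Y$ with success probability at least $1/2$. Put $L=24\tau Mn^2$. For $0\le s\le1/L$, the logarithmic moment generating function is therefore at most $6\tau s$ for the time between regenerations, and at most $18\tau Ms$ for the time to obtain a rich batch. Consequently,

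$$\mathbb Ee^{sS}\le e^{Ls}\quad(0\le s\le1/L),\qquad\mathbb Ek=\mathbb ES\le L. \tag{9.3}$$

*Step 3: Random flows.* Let $G=\Phi(S+t,S)$. Let $\mathcal G$ be the $\sigma$-field generated by the coins, the discrete chain, and $(u_{k+i})_{i\ge0}$. Then $G$ and $k$ are $\mathcal G$-measurable. Given $\mathcal G$, the times $u_0,\dots,u_{k-1}$ remain independent exponentials.

Choose $j<n^2$ with $a_j=[G,x]^2$. In the definition of $a_j$, replace the law of $\zeta_i$ by the empirical law of the $i$-th rich batch, one index at a time. By (9.2), each replacement loses at most a factor of two. So there are matrices $B_i\in\{I,A(p^{(i)})\}$ and a unit vector $y$, all $\mathcal G$-measurable, such that

$$y^TGB_{k-1}\cdots B_0x\ge2^{-n^2/2}\,[G,x].$$

Apply Lemma 9.2 to

$$y^TG\Phi_Sx=y^TG\,e^{u_{k-1}A(p^{(k-1)})}\cdots e^{u_0A(p^{(0)})}x,$$

first in $u_0$, then in $u_1$, and so on. Each application replaces one exponential by the corresponding $B_i$, at an additive cost of $C_1n^2$ in the expected logarithm. Fubini's theorem applies because these logarithms are bounded above by $\log(\|G\|\|x\|)+S$.

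Since $G\Phi_S=\Phi_{S+t}$ and $\|A(p)\|\le1$, every $x'\neq0$ satisfies

$$e^{-S}\le\frac{\|G\Phi_Sx'\|}{\|\Phi_tx'\|}\le e^{S}. \tag{9.4}$$

Using $\mathbb E[S\mid\mathcal G]=k$, we obtain

$$\mathbb E_p\big[\log\|\Phi_tx\|\,\big|\,\mathcal G\big]\ge\log[G,x]-C_2n^2k. \tag{9.5}$$

*Step 4: Comparison.* Let $\bar h=\theta^{-1}\log\mathbb E_\pi\big([\Phi_t,x]^\theta\big)$, or $\bar h=\mathbb E_\pi\log[\Phi_t,x]$ if $\theta=0$. Whatever the initial mode, $G$ has the law of $\Phi_t$ under $\mathbb P_\pi$ and is independent of $(k,S)$. For $\theta>0$, Jensen's inequality, (9.5) and (9.3) give

$$\mathbb E_p\|\Phi_tx\|^\theta\ge e^{\theta\bar h}\,\mathbb Ee^{-\theta C_2n^2k}\ge e^{\theta(\bar h-C_2n^2L)}.$$

Thus $h_t^\theta(x,p)\ge\bar h-C_2n^2L$. For $\theta=0$, this follows directly from (9.5).

Now run the same construction from $p'$. By (9.4) and (9.1),

$$\|\Phi_tZx\|\le e^{S+2\kappa(S+1)}[G,x]\le e^{3\kappa S+2\kappa}[G,x].$$

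If $3\kappa\theta\le1/L$, then (9.3) gives $h_t^\theta(Zx,p')\le\bar h+3\kappa L+2\kappa$. Finally, $L\le216\,\tau\kappa^2n^2$. We may therefore choose $C_0$ so that $H\ge1+2\kappa+3\kappa L+C_2n^2L$, which proves the proposition. ∎

***Proof.* (Theorem 4.2)** We use $e^{-t}\|x\|\le\|\Phi_tx\|\le e^t\|x\|$ throughout. In particular, $|\chi|\le1$.

*Step 1: Concentration.* For integer $t$, the Doob martingale of $\log\|\Phi_tx\|$ at integer times is $X_j=h^0_{t-j}(\Phi_jx,\mathbf p(j))$. Both $\Phi(j+1,j)$ and its inverse are flows of length at most one, and $|h_s^0-h^0_{s-1}|\le1$. Proposition 4.3 therefore gives $|X_{j+1}-X_j|\le H$. Hence

$$\mathbb E_p\exp\big\{s\big(\log\|\Phi_tx\|-h_t^0(x,p)\big)\big\}\le e^{s^2H^2t/2}\qquad(s\in\mathbb R). \tag{9.6}$$

Taking $s=\theta$ yields

$$h_t^\theta(x,p)\le h_t^0(x,p)+\varepsilon t/2. \tag{9.7}$$

*Step 2: Adapted coordinates.* Put $a=\chi+\varepsilon$ and

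$$U(x,p)=\sum_{t=0}^\infty e^{-\theta at}\,\mathbb E_p\|\Phi_tx\|^\theta .$$

By (2.2) and bounded convergence, $t^{-1}\mathbb E_p\log\|\Phi_t\|\to\chi$. So (9.7) shows that the series converges uniformly on the unit sphere. The function $U(\cdot,p)$ is continuous, even, subadditive and homogeneous of degree $\theta$, and it is at least $\|x\|^\theta$.

For integer $T$, the Markov property gives $\mathbb E_pU(\Phi_Tx,\mathbf p(T))\le e^{\theta aT}U(x,p)$. Proposition 4.3 with $Z=I$ gives $U(x,p')\le e\,U(x,p)$. Fix a mode $p_*$ and write $U(x)=U(x,p_*)$. Then

$$\mathbb E_pU(\Phi_Tx)\le e^2e^{\theta aT}U(x)\qquad\text{for all }p. \tag{9.8}$$

Choose $n$ vectors in the compact set $\{U\le1\}$ that maximize the absolute value of their determinant. Let $c(x)$ be the coordinate vector of $x$ in this basis. Cramer's rule and subadditivity give

$$\max_i|c_i(x)|^\theta\le U(x)\le\sum_i|c_i(x)|^\theta .$$

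By the singular value decomposition, after an orthogonal change of coordinates we have $\|c(x)\|=\|Dx\|$, where $D=\mathsf{diag}(d_1,\dots,d_n)$ and $d_1\ge\dots\ge d_n>0$. Thus $n^{-1}\|Dx\|^\theta\le U(x)\le n\|Dx\|^\theta$. Applying (9.8) to the columns of $D^{-1}$ gives

$$\mathbb E_p\big|(D\Phi_TD^{-1})_{ij}\big|^\theta\le e^2n^2e^{\theta aT}\qquad\text{for all }i,j,p. \tag{9.9}$$

*Step 3: Bounding the change of coordinates.* We have no bound on the condition number of $D$, so we replace it. Let $T=\lceil4nH^2/\varepsilon^2\rceil$, and choose a positive diagonal matrix $\tilde D$ with

$$\tilde d_i/\tilde d_{i+1}=\min\{d_i/d_{i+1},\,e^{2T}\}.$$

For $i\le j$, we have $\tilde d_i/\tilde d_j\le d_i/d_j$. For $i>j$, either $\tilde d_i/\tilde d_j=d_i/d_j$ or $\tilde d_i/\tilde d_j\le e^{-2T}$. In the last case, the $(i,j)$ entry of $\tilde D\Phi_T\tilde D^{-1}$ has modulus at most $e^{-T}\le e^{aT}$. Hence (9.9) also holds for $\tilde D$.

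Sum over the entries. Since $\log(e^2n^4)\le4n\le\theta\varepsilon T$,

$$\mathbb E_p\|\tilde D\Phi_T\tilde D^{-1}\|^\theta\le e^2n^4e^{\theta aT}\le e^{\theta(\chi+2\varepsilon)T}.$$

The condition number of $\tilde D$ is at most $e^{2(n-1)T}$. Write $t=jT+r$ with $0\le r<T$. Submultiplicativity and the Markov property give

$$\mathbb E_p\|\Phi_t\|^\theta\le e^{\theta(2(n-1)T+r+(\chi+2\varepsilon)jT)}\le e^{\theta((\chi+2\varepsilon)t+2nT)}.$$

As $2nT\le\Theta$, this proves (4.2).

*Step 4: The two tails.* Let $t\ge\Theta/\varepsilon$ be an integer. By (4.2) and Markov's inequality,

$$\mathbb P_p\{\log\|\Phi_t\|>(\chi+4\varepsilon)t\}\le e^{-\theta\varepsilon t}=e^{-\varepsilon^2t/H^2}.$$

For the lower tail, let $e_1,\dots,e_n$ be the standard basis. By (2.2) and Jensen's inequality,

$$e^{\theta\chi t}\le\mathbb E_\pi\|\Phi_t\|^\theta\le\sum_i\mathbb E_\pi\|\Phi_te_i\|^\theta .$$

So $h_t^\theta(e_i,p')\ge\chi t-\theta^{-1}\log n$ for some $i$ and $p'$. We also have $\theta^{-1}\log n+H\le nH^2/\varepsilon\le\varepsilon t/2$. Proposition 4.3 and (9.7) now give $h_t^0(e_i,p)\ge(\chi-\varepsilon)t$ for every $p$. By (9.6) with $s=-3\theta$,

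$$\mathbb P_p\{\log\|\Phi_te_i\|<(\chi-4\varepsilon)t\}\le e^{-9\varepsilon^2t/(2H^2)}.$$

Since $\|\Phi_t\|\ge\|\Phi_te_i\|$, this proves (4.3). ∎

***Proof.* (Corollary 4.4)** The lower bound is (2.2). By (4.2) and Jensen's inequality, the difference is at most $2\varepsilon+\Theta/t$. Take $\varepsilon=(n^2H^2/t)^{1/3}$ if this is at most one. Otherwise, use the trivial bound $2$.

Variation of constants gives $\|\Phi_t-\Phi_t'\|\le\eta te^t$, and both $\|\Phi_t\|$ and $\|\Phi'_t\|$ are at least $e^{-t}$. So the two values of $t^{-1}\log\|\cdot\|$ differ by at most $\eta e^{2t}$. For $t=\frac13\log(1/\eta)$, this equals $e^{-t}\le t^{-1/3}$. Therefore $|\chi-\chi'|\le13(n^2H^2/t)^{1/3}$, which gives the claim. ∎

***Proof.* (Theorem 5.1)** (a) The gains are Metzler with diagonal entries at least $-1$, so $\Phi_s\ge e^{-s}I$ entrywise. Together with (4.2), this gives

$$|y|_1^\theta\le V(y,p)\le C_*|y|_1^\theta\qquad(y\ge0).$$

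On the nonnegative orthant, $V(\cdot,p)$ is continuous, concave, nondecreasing and subadditive. By the Markov property,

$$\mathbb E_pV(\Phi_ty,\mathbf p(t))=\theta\int_t^\infty\mathbb E_p(\mathbf 1^T\Phi_sy)^\theta\,\mathsf ds\le V(y,p). \tag{9.10}$$

For integer $j$ and $t\in[j,j+1)$, put $y(t)=b(\xi(t))+(e^{j+1-t}-1)\psi$. Condition on the whole mode path, which is independent of the other noises. By (3.1) and $A(p)\psi\ge-\psi$, the drift of $y$ is at most $A(\mathbf p(t))y$.

Fix $j\le s\le t<j+1$. By Itô's formula, each component of $v\mapsto\Phi(t,v)y(v)$ is a nonnegative local supermartingale on $[s,t]$, and hence a supermartingale. So the expectation of $y(t)$, given the mode path and the past up to $s$, is at most $\Phi(t,s)y(s)$. The same holds for the left limit at $t=j+1$.

Concavity, monotonicity and (9.10) now show that $V(y(t),\mathbf p(t))$ is a supermartingale between consecutive integers. At each integer, $y$ increases by $(e-1)\psi$, so $V$ increases by at most $J=C_*(2|\psi|_1)^\theta$. Therefore

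$$V(y(t),\mathbf p(t))+J(\lfloor\mathcal T\rfloor-\lfloor t\rfloor)$$

is a nonnegative supermartingale on $[0,\mathcal T]$. Its initial value is at most $C_*|\gamma|_1^\theta+(\mathcal T+1)J$, and it is at least $\lambda^\theta$ whenever a subsystem is unsafe. Ville's inequality gives (5.1). If $\psi=0$, let $\mathcal T\to\infty$.

(b) Take the gain system itself on the nonnegative orthant, with $\mathcal B_i(x_i)=x_i$, $X_{0_i}=\{\gamma_i\}$ and $X_{u_i}=[\lambda,\infty)$. Then (3.1) holds with equality and $\psi=0$. Since $\Phi_t\ge0$, we have $|\Phi_t\gamma|_1\ge\|\Phi_t\|\min_i\gamma_i$, which tends to infinity almost surely. ∎

***Proof.* (Theorem 6.1)** Rescale time as in Lemma 4.1, so that the exponent becomes $\chi/\omega$. Apply Theorem 4.2 with accuracy $\varepsilon'=\min\{1,\varepsilon/(5\omega)\}$ and horizon

$$t=\big\lceil\Theta/\varepsilon'+(H/\varepsilon')^2\log(4/\delta)\big\rceil .$$

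Simulate the uniformized chain on $[0,t]$, storing only the current joint mode. Multiply the matrix exponentials along the path, and return $(\omega/t)\log\|\Phi_t\|_F$.

Except with probability $e^{-t}$, there are at most $3t$ clock events, and we abort otherwise. Every partial product has norm at most $e^t$, while $\|\Phi_t\|\ge e^{-t}$. Hence $O(t)$ bits of precision in the holding times, exponentials and products determine the logarithm to within one. The same precision makes the probability of a rounding error in the discrete sampling at most $\delta/4$.

The Frobenius norm adds at most $\frac12\log n$ to the logarithm. By (4.3), the total error is at most $5\omega\varepsilon'\le\varepsilon$ with probability at least $1-\delta$. The horizon $t$, and so the running time, is polynomial in the stated quantities. ∎

***Proof.* (Theorem 6.3)** Let the graph have $N$ vertices and at least one edge. Attach to each vertex a chain on three colors with unit rates. The joint generator $Q$ is symmetric, its total jump rate is $2N$, and its nonzero eigenvalues are at most $-3$.

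List all edges in each of $r=2N+8$ consecutive rounds, and let $J$ be the total length of the list. Let $W_j(p)\in\{0,1\}$ indicate that the $j$-th listed edge is properly colored. Put

$$R=8NJ,\qquad\Gamma=4^{N+2},\qquad\zeta=\frac1{8\Gamma}=2^{1-r}.$$

*Step 1: A filter.* Let $f_0(u)=Re^{-Ru}$ and $\|f\|_*=\int_0^\infty e^{u/(4R)}|f(u)|\,\mathsf du$. For (a), take the impulse response $f=f_0$. For (b), use the Laguerre expansion

$$\frac R{z+R}=\frac{2R}{R+1}\sum_{j\ge0}\Big(\frac{R-1}{R+1}\Big)^j\frac{(z-1)^j}{(z+1)^{j+1}} .$$

Apply the Cauchy–Schwarz inequality and Plancherel's theorem on the line $\operatorname{Re}z=-1/(2R)$. They bound the $\|\cdot\|_*$-norm of the impulse response of the last fraction by $\sqrt{2R}\,\big(\frac{2R+1}{2R-1}\big)^j$. Moreover, $\frac{R-1}{R+1}\cdot\frac{2R+1}{2R-1}\le1-\frac1{2R}$.

Truncating after polynomially many terms therefore gives $f$ with $\|f-f_0\|_*\le\zeta/(2J)$. Its transfer function is $\sum_{j\ge1}c_j(z+1)^{-j}$, with rational $c_j$ of polynomial bit length. It is realized by a chain of first-order stages with pole $-1$ and output weights $c_j$.

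In both cases, a telescoping sum gives

$$\int_{\mathbb R_{\ge0}^J}e^{|u|_1/(4R)}\Big|\prod_jf(u_j)-\prod_jf_0(u_j)\Big|\,\mathsf du\le\zeta. \tag{9.11}$$

*Step 2: The network.* A scalar signal $y$ is multiplied by $W_1(\mathbf p(t))$ and filtered by $f$, then multiplied by $W_2(\mathbf p(t))$ and filtered again, and so on up to $W_J$. The result is multiplied by $\Gamma$ and passed through $D$ delay stages $1/(z+1)$. The last delay state is $y$, which closes the loop.

Let $n_0$ be the number of filter states. Number $y$, the filter states and the first delay state as $0,1,\dots,n_0+1$, in the direction of the signal. Choose an integer $\beta$ of polynomial size such that $2^\beta$ exceeds both $8\Gamma$ and $(n_0+2)$ times the modulus of every connection weight among these states. Put $D=1+\beta(n_0+1)$.

Rescale state $i$ by $2^{-\beta i}$, and compensate with a gain of $2$ on each of the $D-1$ links between delay stages. This is a diagonal similarity, so it preserves all exponents. The connections among states $0,\dots,n_0+1$ now have norm at most one, and the delay links have norm two.

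In case (b), the diagonal is $-I$, so $\|A(p)\|\le4$. In case (a), the matrices are Metzler and $\|A(p)\|\le R+3$. Every entry depends on at most two local modes. Put $\delta=\min\{1/(4R),1/(2D)\}$. We analyze the loop before rescaling.

*Step 3: The graph is not 3-colorable.* We have

$$y(t)=y_0(t)+\int_0^tk(t,s)\,y(s)\,\mathsf ds,$$

where $y_0(t)=O(e^{-t/2})$ uniformly over mode paths. Write $d$ for the impulse response of the delay, extended by zero to negative times. Then

$$k(t,s)=\Gamma\int d(t-s-|u|_1)\prod_{j=1}^Jf(u_j)\,W_j\big(\mathbf p(s+u_1+\dots+u_{j-1})\big)\,\mathsf du .$$

If all the indicators equal one, then a mode jump occurs within each of the $r$ rounds. From any mode, the probability of at least $r$ jumps in time $|u|_1$ is at most $4^{-r}e^{6N|u|_1}$.

Let $\bar k(t)=\max_p(\mathbb E_pk(t,0)^2)^{1/2}$. Minkowski's inequality and (9.11) give

$$\int_0^\infty e^{\delta t}\bar k(t)\,\mathsf dt\le\Gamma(1-\delta)^{-D}\Big(2^{-r}\big(1-\tfrac{4N}R\big)^{-J}+\zeta\Big)\le4\Gamma\zeta=\frac12 .$$

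By the Markov property, $\|k(t,s)y(s)\|_{L^2}\le\bar k(t-s)\|y(s)\|_{L^2}$. Hence $e^{\delta t}\|y(t)\|_{L^2}$ is bounded. All other states are obtained from $y$ through bounded multipliers and stages with decay rate at least one. So $\chi_2\le-\delta$.

*Step 4: The graph is 3-colorable.* The first moments $\bar x(t,p)=\mathbb E[x(t)1_{\{\mathbf p(t)=p\}}]$ satisfy $\partial_t\bar x=A(p)\bar x+Q\bar x$. For $z>0$, define operators on $L^2(\pi)$ by

$$F_z=\int_0^\infty f(u)e^{-zu}e^{uQ}\,\mathsf du,\qquad\mathcal F_z=F_zW_J\cdots F_zW_1,\qquad\mathcal K_z=\Gamma(z+1-Q)^{-D}\mathcal F_z .$$

A nonzero fixed vector of $\mathcal K_z$, propagated around the loop, gives an eigenvector of the moment equation with eigenvalue $z$. In that case $\chi_1\ge z$.

Take $z=1/D$. When $f=f_0$, the operator $\mathcal F_z$ is a positivity-preserving contraction. The paths that stay at one proper coloring then give

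$$\langle1,\mathcal F_z1\rangle\ge3^{-N}\Big(\frac R{R+z+2N}\Big)^J\ge\frac23\,3^{-N}.$$

By (9.11), replacing $f_0$ with $f$ changes $\mathcal F_z$ by at most $\zeta$ in norm.

Let $\Pi$ be the orthogonal projection onto the constants. Write $\mathcal K_z=\mathcal K'+\mathcal E$, where $\mathcal K'=\Gamma(1+z)^{-D}\Pi\mathcal F_z$. The operator $\mathcal K'$ has rank one and norm at most $2\Gamma$. Its trace is at least $e^{-1}(32/3-1/8)>3$. Also, $\|\mathcal E\|\le2\Gamma4^{-D}\le1/(32\Gamma)$. Therefore

$$\det(I-\mathcal K_z)=\det(I-\mathcal E)\,\big(1-\mathsf{Tr}\big((I-\mathcal E)^{-1}\mathcal K'\big)\big)<0 .$$

This determinant is continuous in $z$ and tends to one as $z\to\infty$. It thus vanishes at some $z>1/D$, and $\chi_1\ge\delta$. ∎
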